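\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\begin{document}

\title{A short proof of the strict and relaxed stochastic maximum principle for backward systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Bahlali's maximum principle for a controlled backward stochastic differential equation. The coefficients are continuous in the control, have linear growth, and have bounded continuous derivatives in the state. The control set need not be convex. An adjoint equation with averaged coefficients turns the difference of two costs exactly into a difference of Hamiltonians, so there is no remainder to estimate. The principle for relaxed controls on a compact set is a special case. Under convexity assumptions, the same duality identity gives the sufficient conditions.

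\medskip
\textbf{Keywords.} Backward stochastic differential equation, maximum principle, averaged adjoint equation, strict control, relaxed control.

\medskip
\textbf{AMS Subject Classification.} 93E20, 60H10.
\end{abstract}

\section{Introduction}

This paper concerns the optimal control of the backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{
\begin{array}{l}
dy_t^v=b(t,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t,\\
y_T^v=\xi.
\end{array}
\right.
\end{equation}
Here $W$ is a Brownian motion, and the strict control $v$ takes its values in a set $U$ which may be nonconvex. The cost of $v$ is
\begin{equation}\label{cost}
J(v)=\E\Big[g(y_0^v)+\int_0^T h(t,y_t^v,z_t^v,v_t)\,dt\Big],
\end{equation}
and a control is optimal when no admissible control has a smaller cost. In the relaxed model, $v_t$ is replaced by a probability measure on $U$, against which $b$ and $h$ are integrated.

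Maximum principles for systems with a backward component go back to Peng \cite{Pe} for convex $U$ and to Xu \cite{Xu} for nonconvex $U$. Dokuchaev and Zhou \cite{DZ} treated purely backward systems with nonconvex $U$. Hu \cite{Hu} and Hu, Ji and Xue \cite{HJX} deal with forward-backward systems with a controlled diffusion coefficient, by means of first and second order variational equations.

The results that we reprove are those of Bahlali \cite[Theorems 4, 5, 18 and 20]{B1}. For strict controls, he adds a component to the state, changes the control on an interval of length $\theta$, and expands the cost. The remainder must be $o(\theta)$. For this he shows that $(y,z)$ moves by $O(\theta)$ in $L^2$, using an a priori estimate of Briand et al.\ \cite{BDHPS}. He then reaches relaxed controls through the chattering lemma, Ekeland's principle, a maximum principle for near optimal controls, and a passage to the limit in the state and adjoint equations. His later paper \cite{B2} goes in the other direction. It treats relaxed controls by convex perturbation, proving that the difference quotients of the state converge to the solution of a variational BSDE. It returns to strict controls by chattering, for compact $U$ and bounded $b$ and $h$.

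Our aim is to obtain both principles without expanding the state or the cost. Let $H=p\cdot b-h$ be the Hamiltonian. Under the assumptions of Section 2, any two admissible controls $u$ and $v$ satisfy
\[
J(v)-J(u)=\E\int_0^T\big[H(t,y_t^u,z_t^u,\pi_t^v,u_t)-H(t,y_t^u,z_t^u,\pi_t^v,v_t)\big]\,dt,
\]
where $\pi^v$ solves the adjoint equation with its coefficients averaged between the two trajectories. The integrand vanishes wherever $v=u$. The process $z^v$, which is the main obstacle in \cite{B1,B2}, enters only through bounded coefficients of a linear forward equation. It is therefore enough to know that $\pi^v$ tends to the usual adjoint process, and no rate of convergence is needed.

Apart from the well-posedness of the state and adjoint equations, the stochastic calculus in the proof is one application of It\^o's product rule. This gives the formula above, the continuity of the state in the control, and the sufficient conditions. We sum over a partition of $[0,T]$, so Lebesgue points are not needed. Finally, the argument works for any separable metric space $U$, so relaxed controls require no separate proof. Ekeland's principle, the chattering lemma and the variational equation all disappear. So do two hypotheses of the relaxed necessary conditions in \cite{B1}: that $b$ and $h$ are bounded, and that their derivatives are Lipschitz in $z$.

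The ideas that we combine have a history. The study of the increment of the cost goes back to Rozonoer \cite{Ro}. Exact formulas with an intermediate adjoint state were used for deterministic partial differential equations by Bonnans and Casas \cite{BC} and by Raymond and Zidani \cite{RZ}, and the name ``averaged adjoint'' comes from shape optimization \cite{St}. Linearizing the difference of two BSDEs and pairing it with a forward equation is the usual proof of the comparison theorem \cite{EPQ}. Bounding a backward equation by duality is the idea of the transposition method \cite{LZ}. For forward equations with jumps, the recent preprint \cite{RF} also starts from an exact identity for the cost, in that case based on the conditional expected cost. Our contribution is to apply the averaged adjoint to problem (\ref{state})--(\ref{cost}) and to show that it replaces the tools listed above.

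Section 2 states the assumptions. Section 3 proves the exact formula and the continuity of $\pi^v$. Section 4 deduces the optimality conditions for strict controls, and Section 5 those for relaxed controls.

\medskip
We regard $x=(y,z)$ as an element of the space $\M$ of real $n\times(1+d)$ matrices, with first column $y$. A dot denotes the Euclidean inner product of $\R^n$ or $\M$, and a star the adjoint of a linear map. The constant $C$ may change from line to line. For a process $\phi$ we put
\[
\|\phi\|^2=\E\int_0^T|\phi_t|^2dt,\qquad \|\phi\|_S^2=\E\sup_{t\le T}|\phi_t|^2 .
\]

\section{Formulation of the problem}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathcal P)$, with augmented natural filtration $(\mathcal F_t)$. Let $\xi$ be $\R^n$-valued, $\mathcal F_T$-measurable and square integrable. We write $m=dt\otimes\mathcal P$, and ``a.e.'' refers to $m$. All processes are progressively measurable; the proofs do not change if one reads ``jointly measurable and adapted'' throughout. The space $\mathcal L^2$ consists of the processes with $\|\phi\|<\infty$.

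The control set $U$ is a nonempty separable metric space, and $|a|$ is the distance from $a\in U$ to a fixed point of $U$.

\begin{definition}
The class $\mathcal U$ of admissible controls consists of the $U$-valued processes $v$ with $\E\sup_{t\le T}|v_t|^2<\infty$.
\end{definition}

The maps $b:[0,T]\times\M\times U\to\R^n$, $h:[0,T]\times\M\times U\to\R$ and $g:\R^n\to\R$ are Borel. We assume throughout that
\begin{equation}\label{hyp}
\begin{array}{l}
b\text{ and }h\text{ are continuous in }a,\text{ and }|b|+|h|\le C(1+|x|+|a|);\\
b\text{ and }h\text{ are of class }C^1\text{ in }x,\text{ and }g\text{ is of class }C^1;\\
b_x,\ h_x\text{ and }g_y\text{ are bounded.}
\end{array}
\end{equation}
This covers the setting of \cite{B1}, in which $U$ is any nonempty subset of $\R^k$.

We use two classical facts. The first is the theorem of Pardoux and Peng \cite{PP}. Suppose that a BSDE has a square integrable terminal value, and a generator which is uniformly Lipschitz in $(y,z)$ and belongs to $\mathcal L^2$ at $(y,z)=0$. Then it has a unique solution with $\|y\|_S+\|z\|<\infty$. Thus each $v\in\mathcal U$ has a trajectory $x^v=(y^v,z^v)$ and a finite cost. Since $\mathcal F_0$ is trivial, $y_0^v$ is deterministic.

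The second fact concerns linear forward equations. Put $\widehat W_t=(t,W_t)\in\R^{1+d}$. Let $A$ be a bounded process of linear maps $\M\to\R^n$, let $f\in\mathcal L^2$ be $\M$-valued, and let $\gamma\in\R^n$. The equation with data $(A,f,\gamma)$,
\begin{equation}\label{lin}
d\pi_t=(f_t-A_t^*\pi_t)\,d\widehat W_t,\qquad \pi_0=\gamma,
\end{equation}
has a unique solution in $\mathcal L^2$, and
\begin{equation}\label{bound}
\|\pi\|_S\le C\,(|\gamma|+\|f\|),
\end{equation}
where $C$ depends only on $T$ and the bound of $A$. This is It\^o's existence theorem, with the estimate given by the inequalities of Doob and Gronwall; see \cite[Chapter 3]{Zh}.

The Hamiltonian is
\[
H(t,x,p,a)=p\cdot b(t,x,a)-h(t,x,a),
\]
and the adjoint equation of $u\in\mathcal U$ is
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
-dp_t^u=H_y(t,x_t^u,p_t^u,u_t)\,dt+H_z(t,x_t^u,p_t^u,u_t)\,dW_t,\\
p_0^u=g_y(y_0^u).
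\end{array}
\right.
\end{equation}
Since $H_x=b_x^*p-h_x$, this is equation (\ref{lin}) with data
\begin{equation}\label{datau}
A_t^u=b_x(t,x_t^u,u_t),\qquad f_t^u=h_x(t,x_t^u,u_t),\qquad\gamma^u=g_y(y_0^u).
\end{equation}
It therefore has a unique solution $p^u\in\mathcal L^2$.

\section{An exact formula for the cost}

Fix $u\in\mathcal U$, not necessarily optimal. For $v\in\mathcal U$, put $X=(Y,Z)=x^v-x^u$ and
\begin{align*}
\Delta b_t&=b(t,x_t^v,v_t)-b(t,x_t^u,u_t),\\
\delta b_t&=b(t,x_t^u,v_t)-b(t,x_t^u,u_t).
\end{align*}
Define $\Delta h$ and $\delta h$ in the same way. All these processes belong to $\mathcal L^2$.

\subsection{A preliminary identity}

\begin{lemma}
If $\pi$ solves (\ref{lin}) with data $(A,f,\gamma)$, then
\begin{equation}\label{dual}
\gamma\cdot Y_0+\E\int_0^Tf_t\cdot X_t\,dt=\E\int_0^T\pi_t\cdot(A_tX_t-\Delta b_t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
We have $dY_t=\Delta b_t\,dt+Z_t\,dW_t$ and $Y_T=0$. It\^o's product rule gives
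\[
d(\pi_t\cdot Y_t)=\big[\pi_t\cdot\Delta b_t+(f_t-A_t^*\pi_t)\cdot X_t\big]\,dt+dN_t,
\]
where $N$ is a stochastic integral whose integrand is bounded by $|\pi||Z|+|Y||f-A^*\pi|$. As $\|\pi\|_S$ and $\|Y\|_S$ are finite, $\E\langle N\rangle_T^{1/2}<\infty$, so $N$ is a martingale. Integrate over $[0,T]$ and take expectations.
\end{proof}

\subsection{The averaged adjoint process}

Let $\pi^v$ be the solution of (\ref{lin}) with data
\begin{gather*}
A_t^v=\int_0^1b_x(t,x_t^u+\lambda X_t,v_t)\,d\lambda,\qquad
f_t^v=\int_0^1h_x(t,x_t^u+\lambda X_t,v_t)\,d\lambda,\\
\gamma^v=\int_0^1g_y(y_0^u+\lambda Y_0)\,d\lambda.
\end{gather*}
These data are bounded uniformly in $v$. For $v=u$ they reduce to (\ref{datau}), so that $\pi^u=p^u$.

\begin{lemma}
For every $v\in\mathcal U$, with $C$ independent of $v$,
\begin{gather}
J(v)-J(u)=\E\int_0^T\big[H(t,x_t^u,\pi_t^v,u_t)-H(t,x_t^u,\pi_t^v,v_t)\big]\,dt,\label{exact}\\
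|Y_0|+\|X\|\le C\,\|\delta b\|.\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
By the fundamental theorem of calculus,
\[
\Delta b=A^vX+\delta b,\qquad\Delta h=f^v\cdot X+\delta h,\qquad g(y_0^v)-g(y_0^u)=\gamma^v\cdot Y_0 .
\]
Hence (\ref{dual}), with data $(A^v,f^v,\gamma^v)$, gives
\[
J(v)-J(u)=\gamma^v\cdot Y_0+\E\int_0^T(f_t^v\cdot X_t+\delta h_t)\,dt
=\E\int_0^T(\delta h_t-\pi_t^v\cdot\delta b_t)\,dt,
\]
which is (\ref{exact}). Next let $\pi$ have data $(A^v,X,Y_0)$. By (\ref{dual}) and (\ref{bound}),
\[
|Y_0|^2+\|X\|^2=-\E\int_0^T\pi_t\cdot\delta b_t\,dt\le C\,(|Y_0|+\|X\|)\,\|\delta b\|,
\]
and (\ref{stab}) follows.
\end{proof}

Now fix $a\in U$. For a progressively measurable set $B\subset[0,T]\times\Omega$, let $u^B$ be equal to $a$ on $B$ and to $u$ elsewhere. This control is admissible. For $v=u^B$ we have $\delta b=\mathbf 1_B\beta$, where
\[
\beta_t=b(t,x_t^u,a)-b(t,x_t^u,u_t),\qquad\beta\in\mathcal L^2 .
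\]

\begin{lemma}\label{cont}
As $m(B)\to0$, we have $\|\pi^{u^B}-p^u\|_S\to0$.
\end{lemma}

\begin{proof}
Take any sequence with $m(B_j)\to0$, and mark with the index $j$ the objects attached to $v=u^{B_j}$. It suffices to prove convergence along a subsequence. Since $\|\mathbf 1_{B_j}\beta\|\to0$, inequality (\ref{stab}) gives $|Y_0^j|+\|X^j\|\to0$. Pass to a subsequence along which $X^j\to0$ and $\mathbf 1_{B_j}\to0$ a.e. At almost every point, $u^{B_j}=u$ for large $j$. Thus $(A^j,f^j,\gamma^j)\to(A^u,f^u,\gamma^u)$ boundedly and a.e.

The difference $\pi^j-p^u$ solves (\ref{lin}) with data
\[
\big(A^j,\ \ f^j-f^u-(A^j-A^u)^*p^u,\ \ \gamma^j-\gamma^u\big).
\]
The second entry tends to $0$ a.e.\ and is dominated by $C(1+|p^u|)$, so it tends to $0$ in $\mathcal L^2$. We conclude by (\ref{bound}).
\end{proof}

\section{Necessary and sufficient optimality conditions for strict controls}

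\subsection{Necessary optimality conditions}

\begin{theorem}[Necessary conditions for strict controls]\label{nec}
Assume (\ref{hyp}), and let $u$ minimize $J$ over $\mathcal U$. Then the unique solution $p^u\in\mathcal L^2$ of (\ref{adj}) satisfies
\begin{equation}\label{max}
H(t,x_t^u,p_t^u,u_t)=\max_{a\in U}H(t,x_t^u,p_t^u,a)\qquad\text{a.e.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $a\in U$ and $\varepsilon>0$, and consider the $m$-integrable process
\[
D_t=H(t,x_t^u,p_t^u,a)-H(t,x_t^u,p_t^u,u_t).
\]
By Lemma \ref{cont}, there is $\theta>0$ such that $\|\pi^{u^B}-p^u\|_S\le\varepsilon$ whenever $m(B)\le\theta$. Let $I\subset[0,T]$ be an interval of length at most $\theta$, and take $B=(I\times\Omega)\cap\{D>0\}$. Optimality and (\ref{exact}) give
\begin{align*}
0\le J(u^B)-J(u)&=-\E\int_0^T\mathbf 1_B\big[D_t+(\pi_t^{u^B}-p_t^u)\cdot\beta_t\big]\,dt\\
&\le-\E\int_ID_t^+\,dt+\varepsilon\int_I\big(\E|\beta_t|^2\big)^{1/2}dt.
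\end{align*}
Summing over a partition of $[0,T]$ into such intervals, we get
\[
\E\int_0^TD_t^+\,dt\le\varepsilon\sqrt T\,\|\beta\|.
\]
Since $\varepsilon$ is arbitrary, $D\le0$ a.e. Outside one null set, this holds for all $a$ in a countable dense subset of $U$, and then for all $a\in U$ because $H$ is continuous in $a$.
\end{proof}

\subsection{Sufficient optimality conditions}

We combine (\ref{dual}) with Arrow's classical argument on the maximized Hamiltonian (see \cite{SS}). No derivative with respect to the control is needed.

\begin{theorem}[Sufficient conditions for strict controls]\label{suf}
Assume (\ref{hyp}). Let $g$ be convex and let $u\in\mathcal U$ satisfy (\ref{max}). If the function
\[
G_t(x)=\sup_{a\in U}H(t,x,p_t^u,a),\qquad x\in\M,
\]
is concave for a.e.\ $(t,\omega)$, then $u$ is optimal. This concavity holds in particular when $U$ is a convex subset of $\R^k$ and $(x,a)\mapsto H(t,x,p_t^u,a)$ is concave for a.e.\ $(t,\omega)$.
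\end{theorem}

\begin{proof}
Fix $(t,\omega)$ at which (\ref{max}) holds and $G_t$ is concave. The function $G_t$ is finite at $x_t^u$, and hence everywhere, because $H$ is Lipschitz in $x$ uniformly in $a$. So it has a supergradient $\eta$ at $x_t^u$. By (\ref{max}), for all $x$ and $a$,
\[
H(t,x,p_t^u,a)-H(t,x_t^u,p_t^u,u_t)\le G_t(x)-G_t(x_t^u)\le\eta\cdot(x-x_t^u).
\]
The choice $a=u_t$ shows that $\eta=H_x(t,x_t^u,p_t^u,u_t)=(A_t^u)^*p_t^u-f_t^u$. For $v\in\mathcal U$, the choice $(x,a)=(x_t^v,v_t)$ then gives
\[
\Delta h_t\ge f_t^u\cdot X_t-p_t^u\cdot(A_t^uX_t-\Delta b_t).
\]
By the convexity of $g$, and by (\ref{dual}) with data (\ref{datau}),
\[
J(v)-J(u)\ge\gamma^u\cdot Y_0+\E\int_0^T\big[f_t^u\cdot X_t-p_t^u\cdot(A_t^uX_t-\Delta b_t)\big]\,dt=0.
\]
For the last assertion, maximizing a jointly concave function of $(x,a)$ over $a$ in a convex set leaves a concave function of $x$.
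\end{proof}

Theorems \ref{nec} and \ref{suf} contain Theorems 4 and 5 of \cite{B1}.

\section{The relaxed model}

As in \cite{B1}, we now take $U$ compact. The set $\mathbb P(U)$ of probability measures on $U$ is then a compact metric space for weak convergence.

\begin{definition}
The class $\mathcal R$ of relaxed controls consists of the progressively measurable processes with values in $\mathbb P(U)$.
\end{definition}

For $\nu\in\mathbb P(U)$, put
\[
\overline b(t,x,\nu)=\int_Ub(t,x,a)\,\nu(da),\qquad\overline h(t,x,\nu)=\int_Uh(t,x,a)\,\nu(da),
\]
and let $\overline H=p\cdot\overline b-\overline h$. The trajectory $x^q$, the cost $\mathcal J(q)$ and the adjoint process $p^q$ of $q\in\mathcal R$ are defined by (\ref{state}), (\ref{cost}) and (\ref{adj}), with $\overline b,\overline h,\overline H$ in place of $b,h,H$. The relaxed problem is thus a strict problem with control set $\mathbb P(U)$, as is observed in \cite[Remark 7]{B1}.

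\subsection{Necessary optimality conditions}

\begin{theorem}[Necessary conditions for relaxed controls]\label{rnec}
Assume (\ref{hyp}), with $U$ compact, and let $\mu$ minimize $\mathcal J$ over $\mathcal R$. Then the equation
\[
\left\{
\begin{array}{l}
-dp_t^\mu=\overline H_y(t,x_t^\mu,p_t^\mu,\mu_t)\,dt+\overline H_z(t,x_t^\mu,p_t^\mu,\mu_t)\,dW_t,\\
p_0^\mu=g_y(y_0^\mu)
\end{array}
\right.
\]
has a unique solution in $\mathcal L^2$, and
\begin{equation}\label{rmax}
\overline H(t,x_t^\mu,p_t^\mu,\mu_t)=\max_{\nu\in\mathbb P(U)}\overline H(t,x_t^\mu,p_t^\mu,\nu)\qquad\text{a.e.}
\end{equation}
\end{theorem}

\begin{proof}
The maps $\overline b$ and $\overline h$ are Borel in $(t,x)$ and continuous in $\nu$, hence jointly Borel. They are bounded by $C(1+|x|)$. By dominated convergence they are of class $C^1$ in $x$, with the bounded derivatives $\int b_x\,d\nu$ and $\int h_x\,d\nu$. So (\ref{hyp}) holds for the control set $\mathbb P(U)$. As this set is bounded, its class of admissible controls is $\mathcal R$. Theorem \ref{nec} applies.
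\end{proof}

This contains Theorem 18 of \cite{B1}.

\begin{remark}
\rm The passage to the limit in \cite{B1} relies on Lemma 10 of that paper. It asserts that $\phi(t,u_t^j)\to\int\phi(t,a)\,q_t(da)$ for almost every $t$ when the strict controls $u^j$ converge stably to $q$. This fails for $U=\{-1,1\}$, $q_t=\frac12(\delta_{-1}+\delta_1)$ and $\phi(t,a)=a$, where $\delta_a$ is the Dirac mass at $a$. The proof above involves no approximation by strict controls.
\end{remark}

\subsection{Sufficient optimality conditions}

\begin{theorem}[Sufficient conditions for relaxed controls]\label{rsuf}
Assume (\ref{hyp}), with $U$ compact. Let $g$ be convex and let $\mu\in\mathcal R$ satisfy (\ref{rmax}). Then $\mu$ is optimal in each of the following cases.
\begin{enumerate}
\item[(i)] The function $x\mapsto\max_{a\in U}H(t,x,p_t^\mu,a)$ is concave for a.e.\ $(t,\omega)$.
\item[(ii)] The maps $b$ and $h$ are bounded and, for every $q\in\mathcal R$ and every $t\in[0,T]$, the function $x\mapsto\overline H(t,x,p_t^q,q_t)$ is almost surely concave.
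\end{enumerate}
\end{theorem}

\begin{proof}
The maximum of $\overline H$ over $\mathbb P(U)$ equals that of $H$ over $U$. Case (i) is therefore Theorem \ref{suf} for the control set $\mathbb P(U)$.

In case (ii), fix $t$ and $a$. Let $q$ be equal to $\delta_a$ at the single time $t$ and to $\mu$ at all other times. Then $p^q=p^\mu$, so $x\mapsto H(t,x,p_t^\mu,a)$ is almost surely concave. A bounded concave function on $\M$ is constant. Letting $a$ run through a countable dense subset of $U$, we find that for every $t$ the function in (i) is almost surely constant. So (i) holds.
\end{proof}

Case (ii) contains Theorem 20 of \cite{B1}, where the boundedness of $b$ and $h$ is a standing assumption.

\begin{remark}
\rm Boundedness cannot be dropped from (ii). Take $n=d=1$, $U=[-1,1]$, $b=a$, $h=ay$, $g=0$ and $\xi=0$. Then $\overline H=(p-y)\int a\,\nu(da)$ is affine in $x$. The control $\mu\equiv\delta_0$ has $x^\mu=0$ and $p^\mu=0$, so it satisfies (\ref{rmax}), and its cost is $0$. But $q\equiv\delta_1$ gives $y_t^q=t-T$ and $\mathcal J(q)=-T^2/2$.
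\end{remark}

\end{document}
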